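# Robust Tensor Regression with Contaminated Predictors: The Polynomial-Time Rate under Oblivious Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression on a $d\times d\times d_3$ tensor of tubal rank $r$ when a fraction $\epsilon$ of the $n$ observations, predictors included, is replaced by outliers whose values do not depend on the clean sample. Huber's contamination model is a special case. For $n\le p=d^2d_3$, we construct a polynomial-time estimator whose squared error is, up to logarithmic factors,
$$\sigma^2\Big(\frac{rdd_3}{n}+\epsilon\sqrt{\frac pn}\Big),$$
provided the bracket is below an inverse polylogarithm. Thus the price of the outliers does not depend on the rank. The design covariance must be well conditioned and must approximately preserve low rank, as the identity does. The result covers sub-Gaussian linear models. For Gaussian designs it also covers logistic regression with a bounded coefficient, and the Huber and correntropy losses under independent noise with no moments.

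Assuming the hypergraph planted clique conjecture, no polynomial-time estimator improves this rate by a power of $n$ over the Gaussian linear models in our class, although exhaustive search replaces the second term by $\epsilon^2$. The main step of the method applies to any convex constraint. For sparse means, we also give low-degree evidence that outliers which depend on the clean sample require polynomially more data.

## 1 Introduction

Low tubal rank (Kilmer and Martin, 2011) reduces the number of parameters of a tensor from $p=d^2d_3$ to the order of $D=rdd_3$. Song, Liu, Lian and Zhao (2026) combine this structure with robust losses and nonconvex penalties, and obtain squared errors of order $D/n$. Their theory assumes clean sub-Gaussian predictors, while some of their experiments corrupt the predictors. This raises a basic question: how much of the saving from $p$ to $D$ survives when the predictors contain outliers?

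Without a limit on computation, essentially all of it survives (Gao, 2020; Proposition 1 below). Efficient methods usually prune the sample until they can *certify* that its variance is small in every structured direction. Their squared error then contains $\epsilon$ times the certified bound. When $n<p$, the known certificates are much larger than the true variance. The top eigenvalue, for instance, gives $p/n$.

We avoid such a certificate. Suppose that we want the mean $\mu$ of some clean vectors, and let $a$ be an outlier chosen without seeing them. The clean sample mean is at distance $\sqrt{p/n}$ from $\mu$. Yet its inner product with $a$ estimates $\langle a,\mu\rangle$ to accuracy $\|a\|/\sqrt n$. So, once the inner products *among* the outliers are under control, every observation can be given an approximately correct label $\langle a,\mu\rangle$. An estimate that fits these labels cannot be pulled far by the outliers, however large their leverage.

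### 1.1 Contributions

(i) We give a mean estimator for vectors with sub-exponential marginals under an arbitrary convex constraint. Up to logarithms, oblivious outliers add only $\epsilon(1+\sqrt{p/n})$ to a bound determined by the clean data (Theorem 1).

(ii) Applying it to gradients gives a polynomial-time estimator with squared error $\sigma^2(D/n+\epsilon+\epsilon\sqrt{p/n})$ up to logarithms, under Assumptions 1 and 2 (Theorem 2). For $\epsilon$ below an inverse polylogarithm, about $D+\epsilon^2p$ observations suffice. The same holds for sparse coefficients.

(iii) Under the hypergraph planted clique conjecture, the term $\epsilon\sqrt{p/n}$ is unavoidable for every polynomial-time estimator, already at tubal rank one (Theorem 3). For polynomially related dimensions and $D\le n\le p$, this determines the polynomial-time rate of the Gaussian linear model at every rank, up to $n^{o(1)}$ (Corollary 4).

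(iv) For sparse Gaussian means, we prove a low-degree lower bound against an adversary who sees the clean sample. It holds at sample sizes polynomially larger than those our estimator needs against oblivious outliers (Theorem 4).

### 1.2 Related works

*1) Robust low-rank regression.* Thompson (2020) and Sasai and Fujisawa (2020) treat corrupted responses with clean predictors. Gao (2020) allows corrupted predictors and attains the minimax rate for matrices by regression depth, for which no efficient algorithm is known. Merad and Gaïffas (2022) give an efficient median-of-means method, which tolerates a number of outliers up to half the number of blocks.

*2) Filtering and certificates.* Spectral filtering goes back to Diakonikolas et al. (2016). For $r$-sparse vectors, Balakrishnan et al. (2017) and Liu et al. (2020) use a semidefinite certificate. For $n\le p$, that relaxation controls sparse directions at the level $\min(r/\sqrt n,\,p/n)$ up to logarithms (d'Orsi et al., 2020). Our factor $\sqrt{p/n}$ is smaller whenever $r>\sqrt p$ and $n<p$. Low tubal rank always lies in the analogous range, since $D\ge\sqrt p$.

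The closest technique is that of Canonne et al. (2023), who filter the Gram matrix and its row sums to *test* whether a mean is zero. Our screening step is a deterministic version of their spectral filter, with a charging argument in the style of Bar-Yehuda and Even (1981). The new step is to use row sums as labels for the outliers and to fit them. The outer iteration follows robust gradient descent (Prasad et al., 2020; Liu et al., 2020) and hard thresholding with an enlarged rank (Jain et al., 2014).

*3) Lower bounds and contamination models.* Brennan and Bresler (2020) prove hardness of robust sparse estimation from variants of planted clique. We adapt their idea of applying a centered incidence matrix to a Gaussianized adjacency array. Canonne et al. (2023) separate oblivious from adaptive outliers for testing. Blanc and Valiant (2025) show that the two are equivalent up to a polynomial increase in sample size. Theorem 4 is evidence that efficient estimation can require such an increase. Its covariance-matching construction is related to one of d'Orsi et al. (2020).

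### 1.3 Organization and notation

Section 2 states the assumptions and Section 3 the algorithm. Section 4 contains the upper bounds, Section 5 the lower bounds, and Section 6 a discussion. All proofs are in the appendices.

Tensors are identified with vectors in $\mathbb R^p$, and $\|\cdot\|$ is the Euclidean norm. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for matrix norms, and $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the usual Orlicz norms. Constants $c,C$ may change between occurrences. Running times refer to real arithmetic, with spectral decompositions and Gaussian sampling counted as polynomial-time operations.

## 2 Model and assumptions

### 2.1 Model

The clean observations $z_1,\dots,z_n$ are i.i.d. In regression, $z_i=(y_i,X_i)$. The tubal rank of a real tensor is the largest rank of its frontal slices after a discrete Fourier transform along the third mode. We treat two structures together.

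- **Tubal case.** $\mathcal C_\ell$ is the set of tensors of tubal rank at most $\ell$, and $D=rdd_3$. Matrices correspond to $d_3=1$.
- **Sparse case.** $\mathcal C_\ell$ is the set of vectors with at most $\ell$ nonzero entries, and $D=r\log(ep)$.

The parameter satisfies $B^0\in\mathcal C_r$ and $\|B^0\|\le\rho_0$. Let $H_\ell$ be a nearest-point map onto $\mathcal C_\ell$, given by the truncated t-SVD or by hard thresholding. Put
$$\mathcal K_\ell=\operatorname{conv}\{V\in\mathcal C_\ell:\|V\|\le1\}.$$

### 2.2 Assumption on contamination

**Assumption 1.** There are deterministic points $z_1',\dots,z_n'$ and random indicators $b_i$ such that the pairs $(z_i,b_i)$ are independent across $i$. We observe $z_i$ if $b_i=0$, and $z_i'$ if $b_i=1$.

**Remark 1.** The points $z_i'$ may be chosen jointly, with knowledge of $B^0$ and of the estimator. Random points independent of all the pairs $(z_i,b_i)$ are covered by conditioning. Writing $P$ for the clean law, the assumption includes:

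- any fixed set of outliers;
- Huber's model $(1-\epsilon)P+\epsilon Q$ with arbitrary $Q$;
- by maximal coupling, i.i.d. sampling from any law within total variation distance $\epsilon$ of $P$.

### 2.3 Assumption on the loss

The loss enters through an efficiently computable score $g(z;B,\rho)\in\mathbb R^p$, usually its negative gradient at $B$. The argument $\rho$ lets a robustification parameter depend on the current accuracy.

**Assumption 2.** There are $K\ge1$ and $\sigma>0$ with the following property. Let $\ell\ge r$, $B\in\mathcal C_\ell$, $\Delta=B^0-B$ and $\|\Delta\|\le\rho\le\rho_0$. Then $g=g(z_1;B,\rho)$ and $\mu=\mathbb Eg$ satisfy:

(i) $\|\langle g,v\rangle\|_{\psi_1}\le K(\sigma+\rho)$ for all unit vectors $v$;

(ii) $\langle\mu,\Delta\rangle\ge\|\Delta\|^2/K$;

(iii) $\mu\in K\|\Delta\|\,\mathcal K_{2\ell}$.

Condition (ii) is a curvature condition and does not require a convex loss. Condition (iii) says that the population gradient is approximately structured.

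## 3 A unified estimation algorithm

### 3.1 Screening and relabeling

Let $C_0$ be a large absolute constant.

**Algorithm 1 (mean estimation).** The inputs are vectors $\tilde g_1,\dots,\tilde g_m$, a closed convex set $\mathcal K$, a scale $s$, an integer $o\in[1,m]$ and a number $L\ge\log(3mp)$. Set
$$R=C_0sL\sqrt p,\qquad \theta=C_0^2s^2L^3\big(1+\sqrt{p/m}\big),\qquad \tilde G_{ij}=\langle\tilde g_i,\tilde g_j\rangle\mathbb 1\{i\ne j\}.$$

1. Let $T=\{i:\|\tilde g_i\|\le R\}$, and give each $i\in T$ one unit of credit.
2. While $\|\tilde G_{TT}\|_{\rm op}>2m\theta$, repeat the following. Take an eigenvector $v$ of $\tilde G_{TT}$ for an eigenvalue of largest modulus. Subtract $av_i^2$ from the credit of each $i\in T$, where $a$ is the largest number that keeps all credits nonnegative. Delete from $T$ the indices with no credit left.
3. Set $\bar g=\frac1m\sum_{i\in T}\tilde g_i$, and compute the labels $h_j=\frac1m\sum_{i\in T}\tilde G_{ji}$ for $j\in T$.
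4. Return
$$\hat\mu=\operatorname*{argmin}_{\nu\in\mathcal K}\ \frac12\|\nu-\bar g\|^2+\frac1m\Phi(\nu),\qquad \Phi(\nu)=\max_{S\subseteq T,\ |S|\le o}\ \sum_{j\in S}|h_j-\langle\tilde g_j,\nu\rangle|. \tag{1}$$

**Theorem 1.** Let $g_1,\dots,g_m$ be i.i.d. with mean $\mu$, and suppose $\|\langle g_1,v\rangle\|_{\psi_1}\le s$ for all unit vectors $v$. Let $g_1',\dots,g_m'$ be deterministic. With probability at least $1-e^{-3L}$, the following holds for every closed convex $\mathcal K\ni\mu$ and every set $O$ with $|O|\le o$. If $\tilde g_i=g_i'$ on $O$ and $\tilde g_i=g_i$ elsewhere, then
$$\|\hat\mu-\mu\|^2\le W+Cs^2L^3\,\frac om\Big(1+\sqrt{\frac pm}\Big),$$
where $C$ is absolute and
$$W=\max_{|J|\le5o}\ \sup_{\nu\in\mathcal K}\big\{4\langle Z_J,\nu-\mu\rangle-\|\nu-\mu\|^2\big\},\qquad Z_J=\frac1m\sum_{i\notin J}g_i-\mu .$$

**Remark 2.** The term $W$ is the usual bound for constrained least squares on the clean sample with a few points deleted. It does not involve the outliers. The second term does not involve $\mathcal K$.

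### 3.2 The iteration

Set $L=\log(3np(1+\rho_0/\sigma))$ and
$$\gamma=\frac1{8K^4},\quad \ell=r\lceil1+\gamma^{-2}\rceil,\quad t_{\max}=\lceil L/\gamma\rceil,\quad m=\lfloor n/t_{\max}\rfloor,\quad o=\lceil\epsilon n\rceil,$$
$$\omega^2=\frac{D+L}m+L^3\frac om\Big(1+\sqrt{\frac pm}\Big),\qquad \rho_t=(1-\gamma)^t\rho_0 .$$
Let $C_1$ be a large constant depending on $K$.

**Algorithm 2 (regression).** The inputs are the data and $r,\epsilon,\sigma,\rho_0,K$. Form $t_{\max}$ disjoint batches of size $m$, and put $B_0=0$. For $t=0,1,\dots$, as long as $\rho_t\ge C_1\sigma\omega$:

1. Evaluate the scores $g(\cdot\,;B_t,\rho_t)$ on a fresh batch.
2. Apply Algorithm 1 with $s=K(\sigma+\rho_t)$ and $\mathcal K=K\rho_t\mathcal K_{2\ell}$, obtaining $\hat\mu_t$.
3. Set $B_{t+1}=H_\ell(B_t+K^{-3}\hat\mu_t)$.

The output $\hat B$ is the last iterate.

**Remark 3.** The running time is polynomial. The screening loop has at most $m$ rounds. A nonzero linear function $\langle Z,\cdot\rangle$ is maximized over $\mathcal K_\ell$ at $H_\ell(Z)/\|H_\ell(Z)\|$, and $\mathcal K_\ell$ lies between the balls of radii $p^{-1/2}$ and $1$. Hence (1) can be solved by the ellipsoid method (Grötschel et al., 1988). An objective error of $o\theta/m$ changes only the constant in Theorem 1.

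## 4 Statistical properties and examples

### 4.1 General results

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and $\epsilon\ge1/n$. Put
$$\mathcal R=\frac Dn+\epsilon+\epsilon\sqrt{\frac pn}.$$
There are $c,C>0$ depending only on $K$ such that the following holds when $L^5\mathcal R\le c$. Outside an event of probability at most $1/(np)$, if at most $\epsilon n$ observations are replaced, then
$$\|\hat B-B^0\|^2\le C\sigma^2L^5\,\mathcal R. \tag{2}$$

For $n\le p$, the middle term of $\mathcal R$ is dominated by the last. The bound $\rho_0$ enters only through $L$, so no accurate initial value is needed beyond what Assumption 2 requires. For comparison, we record what is possible without a limit on computation.

**Proposition 1.** An exponential-time estimator satisfies Theorem 2 with $\mathcal R$ replaced by $D/n+\epsilon^2$ in both the hypothesis and the conclusion.

The regression examples use the following condition on $\Sigma=\mathbb E[X_1X_1^{\mathsf T}]$. The estimator does not need to know $\Sigma$.

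**Assumption 3.** For some $\kappa\ge1$, we have $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and $\Sigma\mathcal K_\ell\subseteq\kappa\mathcal K_\ell$ for all $\ell\ge r$.

The inclusion holds for $\Sigma=I$. It holds with $\kappa=2$ for $I+\beta\beta^{\mathsf T}$ when $\beta\in\mathcal C_r$ and $\|\beta\|\le1$. In the tubal case, it also follows from $\Sigma\preceq\kappa I$ when $\Sigma$ acts by t-products, $V\mapsto A*V*A'$, since these do not increase tubal rank.

### 4.2 Linear regression and mean estimation

**Corollary 1.** Assumption 2, and hence Theorem 2, holds in the following models.

(a) Let $y=\langle X,B^0\rangle+\xi$, with $\mathbb E[\xi X]=0$ and $\|\xi\|_{\psi_2}\le\sigma$. Suppose that Assumption 3 holds and $\|\langle X,v\rangle\|_{\psi_2}\le\kappa$ for all unit $v$. The score is $(y-\langle X,B\rangle)X$, and $K$ depends only on $\kappa$.

(b) Let $z=B^0+\xi$, with $\mathbb E\xi=0$ and $\|\langle\xi,v\rangle\|_{\psi_1}\le\sigma$ for all unit $v$. The score is $z-B$, and $K=2$.

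### 4.3 Logistic regression

**Corollary 2.** Let $X\sim N(0,\Sigma)$ satisfy Assumption 3. Let $y\in\{0,1\}$ have conditional mean $\phi(\langle X,B^0\rangle)$, where $\phi(x)=1/(1+e^{-x})$. Then Theorem 2 holds for the score $(y-\phi(\langle X,B\rangle))X$, with $\sigma=1$ and $K$ depending only on $\kappa$ and $\rho_0$.

### 4.4 Huber and correntropy losses

**Corollary 3.** Let $X\sim N(0,\Sigma)$ satisfy Assumption 3. Let $y=\langle X,B^0\rangle+\xi$, where $\xi$ is independent of $X$ and $\mathbb P(|\xi|\le\sigma)\ge1/2$. Put $\upsilon=60(\sigma+\sqrt\kappa\rho)$, and take either
$$\psi(x)=\operatorname{sign}(x)\min(|x|,\upsilon)\qquad\text{or}\qquad\psi(x)=xe^{-x^2/\upsilon^2}.$$
Then Theorem 2 holds for the score $\psi(y-\langle X,B\rangle)X$, with $K$ depending only on $\kappa$.

**Remark 4.** The noise in Corollary 3 need not be symmetric or integrable. In Corollaries 1(a) and 3, the inclusion in Assumption 3 can be dropped if $\Sigma$ is known. One multiplies the score by $\Sigma^{-1}$, which makes $\mu$ a positive multiple of $\Delta$.

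## 5 Computational lower bounds

### 5.1 Optimality under Huber contamination

We use the hypergraph planted clique conjecture; see Luo and Zhang (2022) and Brennan and Bresler (2020).

**Conjecture (HPC).** Fix an integer $\tau\ge2$ and $\zeta\in(0,1/2)$. Consider the random $\tau$-uniform hypergraph on $N$ vertices with edge probability $1/2$, with or without a clique planted on $\lceil N^{1/2-\zeta}\rceil$ random vertices. No randomized polynomial-time test distinguishes the two cases with error probabilities summing to at most $1/3$ for all large $N$.

Let $\mathcal P_r$ be the class of linear models in the tubal case with:

- $B^0\in\mathcal C_r$ and $\|B^0\|\le1$;
- a centered Gaussian design satisfying Assumption 3 with $\kappa=3$;
- independent centered Gaussian noise of variance at most one.

The data are i.i.d. from $(1-\epsilon)P+\epsilon Q$, with $P\in\mathcal P_r$ and $Q$ arbitrary. In this subsection the parameters are efficiently computable functions of $n$, with $\epsilon\le1/2$, $d=n^{a+o(1)}$ and $d_3=n^{b+o(1)}$ for fixed $a>0$ and $b\ge0$.

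**Theorem 3.** Assume HPC, let $\epsilon\ge n^{-1/2}$, and fix $\eta>0$. No randomized polynomial-time estimator achieves
$$\|\hat B-B^0\|^2\le n^{-\eta}\min\big\{1,\ \epsilon\sqrt{p/n}\big\}$$
with probability at least $0.9$ for all $P\in\mathcal P_1$, all $Q$ and all large $n$.

**Corollary 4.** Let $D\le n\le p$, and put
$$\mathcal R^*=\min\Big\{1,\ \frac{rdd_3}n+\epsilon\sqrt{\frac{d^2d_3}n}\Big\}.$$
Uniformly over $P\in\mathcal P_r$ and $Q$, a polynomial-time estimator attains squared error $C(\log n)^5\mathcal R^*$ with probability tending to one. Under HPC, for every $\eta>0$, no polynomial-time estimator attains $n^{-\eta}\mathcal R^*$ uniformly with probability $0.9$ for all large $n$.

**Remark 5.** The hard coefficient in the proof has at most $\sqrt p$ nonzero entries. So Theorem 3 also applies to sparse regression with sparsity at least $\sqrt p$. Setting all $y_i=1$ in the proof gives the same bound for estimating the mean of $N(B^0,I)$.

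### 5.2 Outliers that depend on the clean sample

**Theorem 4.** Fix $\eta>0$ and let $p\to\infty$. Suppose that $p^{3/4}\le r\le n\le\epsilon p^{1-\eta}$, that $\epsilon n$ is an integer, and that $\epsilon\log p\to0$.

There is a random vector $\beta$, which is $r$-sparse with probability tending to one and has $\|\beta\|\to1$ in probability. There is also an adversary who sees $\beta$ and $n$ draws from $N(\beta,I)$, and replaces $\epsilon n$ of the draws. Let $\mathbb P$ be the law of the resulting data, and let $\mathbb Q$ be the law of an uncorrupted sample whose mean is drawn from $N(0,I/p)$. These can be chosen so that:

(a) uniformly over polynomials $f$ of degree at most $p^{\eta/2}$,
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f};$$

(b) any estimator with $\mathbb P(\|\hat\beta-\beta\|\le1/10)\to1$ yields, with polynomial overhead, a test between $\mathbb P$ and $\mathbb Q$ whose errors tend to zero.

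**Remark 6.** Take $r=\lceil p^{3/4}\rceil$ and $\epsilon\asymp p^{-1/8}$. Against oblivious outliers, Corollary 1(b) gives consistency with $p^{3/4}\operatorname{polylog}p$ observations. Theorem 4 applies up to $p^{7/8-\eta}$ observations. Part (a) is unconditional, but reading it as hardness for all algorithms relies on the low-degree heuristic (Kunisky et al., 2019). That heuristic has known exceptions (Jia and Vijayaraghavan, 2026).

## 6 Discussion

For oblivious outliers, the sample size needed in polynomial time is about $D+\epsilon^2p$, in the sense of Corollary 4. The rank determines the first term, and the ambient dimension determines the second. For $n\le p$, robustness costs only logarithmic factors as long as $\epsilon\le D/\sqrt{np}$.

Several questions remain open. The upper bound does not cover an arbitrary unknown covariance, it requires the inputs listed in Algorithm 2, and its logarithmic factors are not optimized. The hard regression instance has covariance $I+\beta\beta^{\mathsf T}$, so Theorem 3 does not address the smaller class in which the covariance is known. We also make no claim of optimality for $n>p$.

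## Appendix A. Facts about the structure

**Lemma A.1.** In both the tubal and the sparse case:

(a) There is a finite subset $\mathcal V_\ell$ of the unit ball, with $\log|\mathcal V_\ell|\le C\ell D/r$, such that $\sup_{V\in\mathcal K_\ell}\langle Z,V\rangle\le4\max_{V\in\mathcal V_\ell}\langle Z,V\rangle$ for all $Z$.

(b) If $B\in\mathcal C_r$ and $\ell>r$, then $\|H_\ell(Z)-B\|\le\big(1+2\sqrt{r/(\ell-r)}\big)\|Z-B\|$ for all $Z$.

These are versions of standard facts (Candès and Plan, 2011; Shen and Li, 2018).

*Proof.* (a) In the tubal case we may assume $\ell\le d$. The rank-$\ell$ orthogonal projections of $\mathbb C^d$ have a $1/8$-net of size $e^{C\ell d}$ in operator norm. Choosing one projection for each Fourier slice defines a subspace of complex tensors of real dimension $2\ell dd_3$. Every unit-ball element of $\mathcal C_\ell$ is within $1/8$ of the unit ball of one such subspace. Covering these balls to accuracy $1/8$ covers the unit ball of $\mathcal C_\ell$ by $e^{C\ell dd_3}$ balls of radius $1/4$. Hence it contains a $1/2$-net $\mathcal V_\ell$ of that size. In the sparse case, take a union of $1/2$-nets over supports.

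The difference between a point and its nearest net point lies in $\mathcal C_{2\ell}$. It is therefore a sum of two orthogonal elements of $\mathcal C_\ell$. The supremum $M$ in the statement thus satisfies $M\le\max_{\mathcal V_\ell}\langle Z,V\rangle+M/\sqrt2$, which gives (a).

(b) It suffices to treat one complex matrix: apply the result to each Fourier slice, or to a diagonal matrix in the sparse case. Put $E=Z-B$, $F=H_\ell(Z)-B$ and $U=Z-H_\ell(Z)$. Let $\Pi,\Pi'$ project onto the column and row spaces of $U$. Then $\Pi F\Pi'=-\Pi B\Pi'$ has rank at most $r$. Weyl's inequality gives $\|U\|_{\rm op}\le\|E\|_F/\sqrt{\ell-r}$. With $\lambda=\sqrt{r/(\ell-r)}$, it follows that
$$|\langle F,U\rangle|=|\langle\Pi F\Pi',U\rangle|\le\lambda\|F\|_F\|E\|_F.$$
Since $E=F+U$, we obtain $\|F\|_F^2\le\|E\|_F^2+2\lambda\|F\|_F\|E\|_F$. Hence $\|F\|_F\le(1+2\lambda)\|E\|_F$. ∎

## Appendix B. Proof of Theorem 1

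By scaling, assume $s=1$. Let $G_{ij}=\langle g_i,g_j\rangle\mathbb 1\{i\ne j\}$.

**Lemma B.1.** With probability at least $1-e^{-3L}$, the following hold.

(E1) $\max_i\|g_i\|\le R$.

(E2) $\|G\|_{\rm op}\le m\theta$.

(E3) For every $j$ and $a\in\{g_j,g_j'\}$,
$$\Big|\frac1m\sum_{i\ne j}\langle a,g_i\rangle-\langle a,\mu\rangle\Big|\le\frac{CL\|a\|}{\sqrt m}.$$

(E4) For every signed sum $v$ of at most $o$ of the vectors $g_j'$, and every $J$ with $|J|\le5o$, we have $\sum_{i\in J}|\langle v,g_i\rangle|\le CoL\|v\|$.

(E5) For every $j$, $|\langle g_j',g_j\rangle|\le CL\|g_j'\|$.

*Proof.* We show that each statement fails with probability at most $e^{-5L}$. This suffices because $e^{2L}\ge9$.

Statements (E1) and (E5) follow from the sub-exponential tail bound and a union bound. For (E1), apply it to each coordinate.

For (E3), the vector $a$ is independent of $(g_i)_{i\ne j}$. Apply Bernstein's inequality conditionally on $a$, and use $|\langle a,\mu\rangle|\le\|a\|$ for the missing summand.

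For (E4), fix $v\ne0$ and $J$. By independence, $\mathbb E\exp\big(\sum_{i\in J}|\langle v,g_i\rangle|/\|v\|\big)\le2^{5o}$. There are at most $(2m+1)^o(m+1)^{5o}\le e^{6oL}$ pairs $(v,J)$. Markov's inequality and a union bound give the claim.

For (E2), we use Theorem A.1 of Chen, Gittens and Tropp (2012). For independent random vectors $a_i\in\mathbb R^N$ and $k\ge1$, it gives
$$\Big\|\,\big\|\textstyle\sum_i a_ia_i^{\mathsf T}\big\|_{\rm op}^{1/2}\Big\|_{L^{2k}}\le\big\|\textstyle\sum_i\mathbb Ea_ia_i^{\mathsf T}\big\|_{\rm op}^{1/2}+C\sqrt{k+\log N}\ \big\|\max_i\|a_i\|\big\|_{L^{2k}}.$$
Take $k=\lceil3L\rceil$, and let $A$ have rows $g_i^{\mathsf T}$. Let $M$ be a fixed matrix with $p$ columns and at most $\max(m,p)$ rows. We have $\mathbb Eg_ig_i^{\mathsf T}\preceq CI$. Minkowski's inequality over the rows of $M$ gives $\big\|\|Mg_i\|\big\|_{L^{2k}}\le CL\|M\|_F$. Since $m^{1/(2k)}\le C$, the choice $a_i=Mg_i$ yields
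$$\big\|\|MA^{\mathsf T}\|_{\rm op}\big\|_{L^{2k}}\le C\big(\sqrt m\,\|M\|_{\rm op}+L^{3/2}\|M\|_F\big). \tag{3}$$
Let $A'$ be an independent copy of $A$. Apply (3) with $M=I$ to bound $\|A'\|_{\rm op}$, and note that $\big\|\|A'\|_F\big\|_{L^{2k}}\le CL\sqrt{mp}$. Applying (3) conditionally with $M=A'$ then gives
$$\big\|\|A'A^{\mathsf T}\|_{\rm op}\big\|_{L^{2k}}\le C\big(m+L^{5/2}\sqrt{mp}\big).$$

Finally, let $\Pi$ be diagonal with independent Bernoulli$(1/2)$ entries. Then $G=4\,\mathbb E_\Pi[\Pi AA^{\mathsf T}(I-\Pi)]$. For fixed $\Pi$, the matrix in brackets has the same law as $\Pi A'A^{\mathsf T}(I-\Pi)$. So the last moment bound holds for $\|G\|_{\rm op}$ with a further factor of four. Markov's inequality gives (E2). ∎

The rest of the proof is deterministic on (E1)–(E5).

**Lemma B.2.** At most $4o$ indices outside $O$ are deleted. Consequently $J=[m]\setminus(T\setminus O)$ contains $O$ and has at most $5o$ elements.

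*Proof.* By (E1), step 1 deletes no clean index. In a round of step 2, split the current set into $I=T\setminus O$ and $O'=T\cap O$, and let $\lambda$ be the chosen eigenvalue. Then
$$\lambda v_I=G_{II}v_I+\tilde G_{IO'}v_{O'}.$$
Here $\|G_{II}\|_{\rm op}\le m\theta<|\lambda|/2$ and $\|\tilde G_{IO'}\|_{\rm op}\le|\lambda|$. Hence $\|v_I\|\le2\|v_{O'}\|$. In each round the clean indices therefore lose at most four times as much credit as the outliers. The outliers start with at most $o$ units, and each deleted clean index has lost one unit. ∎

The next lemma shows that the labels are accurate, including those of the surviving outliers.

**Lemma B.3.** $\Phi(\mu)\le Co\theta$.

*Proof.* For $j\in T$, write $h_j-\langle\tilde g_j,\mu\rangle=e_j^{(1)}+e_j^{(2)}-e_j^{(3)}$, where
$$e_j^{(1)}=\frac1m\sum_{i\ne j}\langle\tilde g_j,g_i\rangle-\langle\tilde g_j,\mu\rangle,\qquad e_j^{(2)}=\frac1m\sum_{i\in T\cap O}\tilde G_{ji},\qquad e_j^{(3)}=\frac1m\sum_{i\in J\setminus\{j\}}\langle\tilde g_j,g_i\rangle.$$
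Fix $S\subseteq T$ with $|S|\le o$, and signs $\chi_j$ for $j\in S$.

By (E3) and $\|\tilde g_j\|\le R$, we have $|e_j^{(1)}|\le C\theta$. By the stopping rule,
$$\Big|\sum_{j\in S}\chi_je_j^{(2)}\Big|\le\frac om\|\tilde G_{TT}\|_{\rm op}\le2o\theta.$$
For the clean indices in $S$, (E2) gives $\big|\sum_{j\in S\setminus O}\chi_je_j^{(3)}\big|\le\sqrt5\,o\theta$.

For the remaining indices put $v=\sum_{j\in S\cap O}\chi_jg_j'$. The stopping rule gives $\|v\|^2\le oR^2+2om\theta$. By (E4), by (E5) for the terms $i=j$, and since $o\le m$,
$$\Big|\sum_{j\in S\cap O}\chi_je_j^{(3)}\Big|\le\frac{CoL}m\big(\|v\|+R\big)\le Co\Big(\frac{LR}{\sqrt m}+L\sqrt\theta\Big)\le Co\theta.$$
The last step uses $LR/\sqrt m\le\theta$ and $L\le\sqrt\theta$. Maximizing over $S$ and the signs proves the lemma. ∎

*Proof of Theorem 1.* Put $e=\hat\mu-\mu$. Comparing the objective (1) at $\hat\mu$ and at $\mu$ gives
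$$\tfrac12\|e\|^2\le\langle\bar g-\mu,e\rangle+\tfrac1m\big(\Phi(\mu)-\Phi(\hat\mu)\big).$$
Now $\bar g-\mu=Z_J+\frac1m\sum_{j\in T\cap O}\tilde g_j$. Moreover,
$$\sum_{j\in T\cap O}\langle\tilde g_j,e\rangle=\sum_{j\in T\cap O}\big[(h_j-\langle\tilde g_j,\mu\rangle)-(h_j-\langle\tilde g_j,\hat\mu\rangle)\big]\le\Phi(\mu)+\Phi(\hat\mu).$$
The terms $\Phi(\hat\mu)$ cancel, leaving $\frac12\|e\|^2\le\langle Z_J,e\rangle+2\Phi(\mu)/m$. Multiply by four and subtract $\|e\|^2$. This gives $\|e\|^2\le W+8\Phi(\mu)/m$, and Lemma B.3 completes the proof. ∎

## Appendix C. Proofs for Section 4

### Proof of Theorem 2

Constants now depend on $K$. If $c$ is small, then $m\asymp n/L$, $o\le m$, and
$$\omega^2\le CL^5\mathcal R\le C_1^{-2}.$$
Also $\rho_{t_{\max}}\le e^{-L}\rho_0<\sigma\omega$, so the algorithm does not run out of batches.

We show by induction that $\|B_t-B^0\|\le\rho_t$. This is true for $t=0$. Suppose it holds at a step that is executed, and write $\rho=\rho_t$ and $\Delta=B^0-B_t$. Condition on the earlier batches. By Assumption 1, the clean scores in the current batch are i.i.d., and the scores of the points $z_i'$ are deterministic. By Assumption 2(i) and (iii), Theorem 1 applies and $\mu\in\mathcal K$.

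Apply Bernstein's inequality and the argument for (E4), with a union bound over $\mathcal V_{2\ell}$. With probability at least $1-e^{-3L}$, for all $V\in\mathcal V_{2\ell}$ and all $|J|\le5o$,
$$|\langle Z_\emptyset,V\rangle|\le Cs\sqrt{\frac{D+L}m},\qquad\sum_{i\in J}|\langle g_i,V\rangle|\le Cs(D+oL). \tag{4}$$
Since $\mathcal K-\mu\subseteq2K\rho\,\mathcal K_{2\ell}$, Lemma A.1(a) gives $W\le C\rho s\omega$. If at most $o$ observations are replaced, it follows that
$$\|\hat\mu_t-\mu\|^2\le C\rho s\omega+Cs^2\omega^2.$$
Because $\sigma\omega\le\rho/C_1$ and $\omega\le1/C_1$, we have $s\omega\le2K\rho/C_1$. For $C_1$ large, therefore, $\|\hat\mu_t-\mu\|\le\gamma\rho$.

Assumption 2(iii) implies $\|\mu\|\le K\|\Delta\|$. Together with (ii), this gives
$$\|\Delta-K^{-3}\mu\|^2\le(1-K^{-4})\|\Delta\|^2\le(1-4\gamma)^2\rho^2.$$
By Lemma A.1(b) and the choice of $\ell$,
$$\|B_{t+1}-B^0\|\le(1+2\gamma)(1-3\gamma)\rho\le\rho_{t+1}.$$

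The exceptional events have total probability at most $2t_{\max}e^{-3L}\le1/(np)$. At termination the error is below $C_1\sigma\omega$, which proves (2). ∎

### Proof of Proposition 1

Run Algorithm 2 with $\omega$ replaced by $\omega'=\sqrt{(D+L)/m}+oL/m$. Note that $\omega'^2\le CL^4(D/n+\epsilon^2)$. In place of Algorithm 1, search for the set $T$ of size $m-o$ that minimizes
$$\max_{S\subseteq T,\ |S|\le o}\ \max_{V\in\mathcal V_{2\ell}}\ \sum_{i\in S}|\langle\tilde g_i,V\rangle|,$$
and let $\hat\mu$ be the projection of $\bar g=\frac1m\sum_{i\in T}\tilde g_i$ onto $\mathcal K$.

A set without outliers has value at most $Cs(D+oL)$ by (4), so the minimizer does too. Thus $|\langle\bar g-\mu,V\rangle|\le Cs\omega'$ for all $V\in\mathcal V_{2\ell}$. The projection inequality and Lemma A.1(a) give
$$\|\hat\mu-\mu\|^2\le\langle\bar g-\mu,\hat\mu-\mu\rangle\le C\rho s\omega'.$$
The induction proceeds as before. ∎

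### Proofs of Corollaries 1–3

Throughout, $\Delta\in\mathcal C_{2\ell}$. In the regression models, Assumption 2(i) holds because a product of two sub-Gaussian variables is sub-exponential.

*Corollary 1.* In (a), $\mu=\Sigma\Delta$, so Assumption 3 gives (ii) and (iii). In (b), $g=\Delta+\xi$ and $\mu=\Delta$, and all three conditions are immediate.

*Corollary 2.* Gaussian integration by parts gives $\mu=\Sigma V$, where $V$ is a linear combination of $B^0$ and $B$. Hence $V\in\mathcal C_{2\ell}$. Since $\phi$ is $1/4$-Lipschitz, Cauchy–Schwarz gives $\|\mu\|\le\kappa\|\Delta\|$. So $\|V\|\le\kappa^2\|\Delta\|$, and (iii) follows from Assumption 3.

For (ii), choose $M=M(\kappa,\rho_0)$ so that the event $\mathcal E=\{|\langle X,B^0\rangle|\le M,\ |\langle X,B\rangle|\le M\}$ has probability at least $11/12$. Cauchy–Schwarz and the Gaussian fourth moment show that $\mathcal E^c$ carries at most half of $\mathbb E\langle X,\Delta\rangle^2$. As $\phi$ is increasing,
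$$\langle\mu,\Delta\rangle\ge\phi'(M)\,\mathbb E[\langle X,\Delta\rangle^2\mathbb 1_{\mathcal E}]\ge\phi'(M)\|\Delta\|^2/(2\kappa).$$

*Corollary 3.* If $\Delta=0$ then $\mu=0$. Otherwise, Gaussian integration by parts conditionally on $\xi$ gives
$$\mu=a\Sigma\Delta,\qquad a=\mathbb E\psi'(\xi+\langle X,\Delta\rangle).$$
With probability at least $0.49$, both $|\xi|\le\sigma$ and $|\langle X,\Delta\rangle|\le3\sqrt\kappa\rho$. The argument of $\psi'$ is then at most $\upsilon/20$ in modulus, so $\psi'\ge0.99$. For both losses, $-0.45\le\psi'\le1$ almost everywhere. Thus $1/4\le a\le1$, and Assumption 3 gives (ii) and (iii). ∎

## Appendix D. Proofs for Section 5

### Proof of Theorem 3

Suppose such an estimator exists, and put $\alpha^2=\min\{1,\epsilon\sqrt{p/n}\}$. Fix a large integer $u$ and a small $\zeta>0$. Define
$$a_1=\lceil au\rceil-1,\qquad a_3=\max(\lceil bu\rceil-1,0),\qquad w=2a_1+a_3,\qquad\tau=u+w.$$
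We construct a test for $\tau$-uniform hypergraphs on $N$ vertices with clique size $k=\lceil N^{1/2-\zeta}\rceil$. Put $N_0=\lfloor N/\tau\rfloor$ and $n=N_0^u$. For large $N$,
$$N_0^{a_1}\le d,\qquad N_0^{a_3}\le d_3,\qquad N_0^w\ge p\,n^{-3/u-o(1)}.$$

*Step 1: flattening.* Take $\tau$ disjoint groups of $N_0$ vertices, and keep the edge indicators with one vertex in each group. Let the first $u$ groups index $n$ rows. Divide the other groups into collections of sizes $a_1,a_1,a_3$, and let these index the three tensor modes. Fill unused tensor positions with fresh fair bits. This gives an $n\times p$ binary matrix.

Without a clique, its entries are independent fair bits. With a clique, the entries in a set $S\times(S_1\times S_2\times S_3)$ equal one, and the others are independent fair bits. The indicator $v$ of $S_1\times S_2\times S_3$ is an outer product, so it has tubal rank at most one.

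With probability $1-o(1)$, each group contains between $k/(2\tau)$ and $2k/\tau$ clique vertices. Condition on such a clique. Then
$$k_1:=|S|\asymp n^{1/2-\zeta},\qquad k_2:=\|v\|^2\asymp N_0^{w(1/2-\zeta)}\ge p^{1/2-\zeta}n^{-2/u}.$$

*Step 2: Gaussianization,* as in Ma and Wu (2015). Let $\delta=1/\log n$, and let $\varphi$ be the standard normal density. Let $f_1$ be the density of $N(\delta,1)$ conditioned on $(-\infty,1/(2\delta)]$. For large $n$ we have $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is also a density. Both can be sampled by rejection.

Replace each bit $x$ by a draw from $f_x$. A fair bit becomes exactly $N(0,1)$. A planted bit becomes $N(\delta,1)$ up to total variation $e^{-c\log^2n}$. Up to total variation $o(1)$, the resulting matrix is
$$Y=Z\quad\text{without a clique},\qquad Y=\delta\mathbf 1_Sv^{\mathsf T}+Z\quad\text{with a clique},$$
where $Z$ has independent standard normal entries.

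*Step 3: mixing the rows.* Put $q=\epsilon/(2k/\tau)^u$. Then $qk_1\le\epsilon$, $qk_1\asymp\epsilon$ and $qn\ge cn^\zeta$. Draw independent $A_{ij}\sim{\rm Bernoulli}(q)$ and $y_i\sim N(0,1)$ for $i,j\le n$. For a number $\Lambda\ge\Lambda_0:=\sqrt{qn}\log^2n$, set
$$M_{ij}=y_i(q-A_{ij})/\Lambda.$$
With probability $1-o(1)$, we have $\max_i|y_i|\le\log n$, and the matrix Bernstein inequality gives $\|A-\mathbb EA\|_{\rm op}\le\sqrt{qn}\log n$. In that case $\|M\|_{\rm op}\le1$. If $\|M\|_{\rm op}>1$, stop and answer arbitrarily. Otherwise form
$$X=MY+(I-MM^{\mathsf T})^{1/2}Z',$$
with $Z'$ a fresh standard Gaussian matrix.

Given $(A,y)$, the noise in $X$ has independent standard normal entries. Up to total variation $o(1)$, the pairs $(y_i,X_i)$ are therefore i.i.d. Without a clique, they follow the uncontaminated model with $B^0=0$ and $\Sigma=I$. With a clique,
$$X_i=y_i\,\frac\delta\Lambda\Big(qk_1-\sum_{j\in S}A_{ij}\Big)v+Z_i'',$$
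where the $Z_i''$ are standard Gaussian and independent of $(A,y)$.

*Step 4: identifying the model.* The sum $\sum_{j\in S}A_{ij}$ is zero with probability at least $1-\epsilon$, independently of $(y_i,Z_i'')$. So the common law has the form $(1-\epsilon)P+\epsilon Q$, where under $P$
$$X=y\beta+Z'',\qquad\beta=\delta qk_1v/\Lambda.$$
This is a Gaussian linear model. It has $\Sigma=I+\beta\beta^{\mathsf T}$, coefficient $B^0=\beta/(1+\|\beta\|^2)$, and independent noise of variance $1/(1+\|\beta\|^2)$.

At $\Lambda=\Lambda_0$,
$$\|\beta\|^2\asymp\frac{\epsilon k_1k_2}{n\log^6n}\ge c\,\epsilon\sqrt{\frac pn}\cdot\frac{(np)^{-\zeta}n^{-2/u}}{\log^6n}.$$
For $u$ large and $\zeta$ small, this exceeds $n^{-\eta/2}\alpha^2$. Since $k_1$ and $k_2$ are known up to constant factors, we can choose a deterministic $\Lambda\ge\Lambda_0$ with $\|\beta\|^2\asymp n^{-\eta/2}\alpha^2$. Then $P\in\mathcal P_1$ for large $n$, and $\|B^0\|\asymp n^{-\eta/4}\alpha$.

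Declare that a clique is present if $\|\hat B\|>n^{-\eta/2}\alpha$. Each error probability is at most $0.1+o(1)$, which contradicts HPC. ∎

### Proof of Corollary 4

Since $D\ge\sqrt p$, replacing $\epsilon$ by $\epsilon'=2\max(\epsilon,n^{-1/2})$ changes $\mathcal R^*$ by at most a constant factor. With probability tending to one, at most $\epsilon'n$ observations are outliers. If the smallness condition of Theorem 2 holds for $\epsilon'$, apply Corollary 1(a) with $\sigma=2$ and $\rho_0=1$. Otherwise $\mathcal R^*\ge c(\log n)^{-5}$, and the zero estimator attains the bound.

For the lower bound, the tensors that vanish outside their first $r$ rows form a $D$-dimensional subspace of $\mathcal C_r$. Take the identity design and unit noise variance. The standard Fano bound for Gaussian regression shows that every estimator has squared error at least $cD/n$ with probability at least $1/2$, for some $B^0$ in the unit ball of this subspace.

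An estimator attaining $n^{-\eta}\mathcal R^*$ can therefore exist only if $\epsilon\sqrt{p/n}\ge D/n$ for all large $n$. In that case $\epsilon\ge n^{-1/2}$ and $\mathcal R^*\le2\min\{1,\epsilon\sqrt{p/n}\}$. Since $\mathcal P_1\subseteq\mathcal P_r$, Theorem 3 with $\eta/2$ gives a contradiction. ∎

### Proof of Theorem 4

*Construction.* Put $\pi=r/(2p)$. Let $\lambda_1,\dots,\lambda_p$ be i.i.d., equal to $\pm\pi^{-1/2}$ with probability $\pi/2$ each, and zero otherwise. Set $\beta=\lambda/\sqrt p$. Binomial concentration gives the stated sparsity and norm.

Let $O$ be a uniformly random set of $\epsilon n$ indices, and define
$$u=\mathbf 1-\epsilon^{-1}\mathbf 1_O,\qquad\Omega=I+\mathbf 1\mathbf 1^{\mathsf T}/p.$$
Then $u\perp\mathbf 1$ and $\|u\|^2=n(1-\epsilon)/\epsilon\le p$. With $Z$ a standard Gaussian $n\times p$ matrix, let
$$\mathbb P:\ X=u\beta^{\mathsf T}+(\Omega-uu^{\mathsf T}/p)^{1/2}Z,\qquad\qquad\mathbb Q:\ X=\Omega^{1/2}Z.$$
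Outside $O$, the vector $u$ equals one and the corresponding block of $\Omega-uu^{\mathsf T}/p$ is the identity. Given $(\beta,O)$, these rows are thus i.i.d. $N(\beta,I)$. The adversary draws the rows in $O$ from their conditional law given the others.

*(a)* Multiply $X$ by $\Omega^{-1/2}$, which fixes $u$. Under $\mathbb Q$ the entries become standard normal. Under $\mathbb P$, given $x=u/\sqrt p$, the columns are i.i.d. copies of $\lambda_1x+N(0,I-xx^{\mathsf T})$.

Comparing generating functions shows that the Hermite polynomial ${\rm He}_\alpha$ of such a column has mean $x^\alpha\,\mathbb E{\rm He}_{|\alpha|}(\lambda_1)$. Expand $f$ in the Hermite basis. By Parseval's identity and the multinomial theorem, the largest value of $(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2/\operatorname{Var}_{\mathbb Q}f$ is
$$\sum_{1\le t\le p^{\eta/2}}b_t\,\mathbb E\langle x,x'\rangle^t. \tag{5}$$
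Here $x'$ is an independent copy of $x$, and
$$\sum_tb_tz^t=\Big(1+\sum_{j\ge1}a_jz^j\Big)^p,\qquad a_j=\frac{(\mathbb E{\rm He}_j(\lambda_1))^2}{j!}.$$

We have $a_1=a_2=a_3=0$. The bound $|{\rm He}_j(y)|\le\sqrt{j!}\,C^j(1+|y|)^j$ gives $a_j\le C^j\pi^{2-j}$ for $j\ge4$. Put $\Gamma=(p/\pi^2)^{1/4}$. Since $p^{3/4}\le r\le n$, we have $1/\pi\le\Gamma\le\sqrt{2n}$ for large $p$. Thus $pa_j\le(C\Gamma)^j$. Comparing coefficients with those of $\exp\big(\sum_{j\ge1}(C\Gamma z)^j\big)$ gives $b_t\le(C\sqrt n)^t$.

Next,
$$\langle x,x'\rangle=\frac{|O\cap O'|-\epsilon^2n}{\epsilon^2p}.$$
The hypotheses imply $\epsilon^2n\ge1$. Bernstein's inequality for sampling without replacement then gives $\|\langle x,x'\rangle\|_{L^t}\le Ct\sqrt n/(\epsilon p)$. The $t$-th term of (5) is therefore at most
$$\big(Ctn/(\epsilon p)\big)^t\le(Cp^{-\eta/2})^t,$$
and the sum tends to zero.

*(b)* Let $\hat v$ be $H_r(\hat\beta)$ normalized to unit length, or any coordinate vector if $H_r(\hat\beta)=0$. Under $\mathbb P$, with probability tending to one, $\|H_r(\hat\beta)-\beta\|\le1/5$, and hence $\langle\hat v,\beta\rangle\ge1/2$.

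A union bound over supports gives $\|Zv\|\le C\sqrt{n\log p}$ for all $r$-sparse unit vectors $v$, with probability tending to one. Also $\|\Omega\|_{\rm op}\le2$. Therefore
$$\|X\hat v\|\le C\sqrt{n\log p}\ \text{ under }\mathbb Q,\qquad\|X\hat v\|\ge\tfrac12\|u\|-C\sqrt{n\log p}\ \text{ under }\mathbb P.$$
Since $\epsilon\log p\to0$, comparing $\|X\hat v\|$ with $\frac14\sqrt{n/\epsilon}$ gives the required test. ∎
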